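\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\veta}{\boldsymbol{\eta}}

\title{A Short Proof of Consistency for Linear and Parallel\\
Learning of Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the LAP algorithm of Mizrahi, Denil
and de Freitas is consistent. One inequality shows that the fitted local
probabilities converge, and one ratio of these probabilities recovers the clique
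potentials. The only result quoted is the law of large numbers. The proof is not
restricted to log-linear models, and it needs no regularity of the auxiliary
parameters that the algorithm discards.
\end{abstract}

\section{Introduction}

Markov Random Fields (MRFs) describe a joint distribution through interactions
among small groups of variables, and are a standard tool in spatial statistics,
vision and statistical physics \citep{Besag74,Bremaud}. They are hard to fit,
because the likelihood contains a sum over every configuration of the field.
Pseudo-likelihood \citep{Besag75} avoids this sum by working with conditional
distributions. The Linear and Parallel (LAP) algorithm of \citet{LAP} works with
marginals instead. It fits a small auxiliary MRF around each clique, keeps the
parameters of that clique, and discards the rest.

The main theorem of \citet{LAP} is that LAP is consistent whenever each auxiliary
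MRF contains the true marginal. Their proof writes the marginal in Gibbs form,
matches its parameters to those of the joint model, and then lets the auxiliary
parameter estimates converge. It quotes two substantial results: the existence
and uniqueness of normalized potentials, and the consistency of maximum
likelihood parameter estimates.

In this paper we take the limit first, in the space of probabilities, and look at
parameters last. The limit then comes from a single inequality, and we never have
to construct, identify or estimate the potentials that marginalization creates.
Neither quoted result is needed. The same two steps also give the second result
of \citet{LAP}, that LAP coincides with maximum likelihood under a strong
assumption on the data.

The closest other proofs we know of keep the original order. \citet{StrongLAP}
treat a wider class of neighborhoods, which we do not consider, by adding a path
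connectivity argument to the two results above. \citet{MassamWang}, following the
Gaussian method of \citet{Meng}, prove consistency for vertex neighborhoods in
hierarchical log-linear models. They compute the marginal parameters by M\"obius
inversion, cancel terms in an alternating sum, and use the continuity of the
inverse mean map of an exponential family.

Both of the ideas we use are classical. Comparing a configuration with the
all-zero one goes back to Hammersley and Clifford and to \citet{Besag74}.
\citet{Abbeel} localized the comparison by fixing a Markov blanket at its default
value, in order to build a different, closed-form estimator.
Equation~\ref{eq:ratio} below is their observation without the alternating sum.
Proving that fitted multinomial probabilities converge before considering
parameters is the method of \citet{Rao57,Rao58}, and Equation~\ref{eq:key} is a
variant of the information inequality behind that method. Our contribution is to
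show that these two ideas, each proved here in a few lines, are all that LAP
requires.

\section{Model Specification and Learning Objective}

Let $S$ be a finite set of variables. Each takes values in a finite set, one
element of which is called $0$. Let $\C$ be a system of nonempty subsets of $S$,
called cliques. We allow one clique to contain another, so that unary terms, for
example, can be included. The model is the Gibbs distribution
\begin{align}
p(\vx_S\,|\,\vtheta)=\frac{1}{Z(\vtheta)}
\exp\Big(-\sum_{c\in\C}E(\vx_c\,|\,\vtheta_c)\Big).
\label{eq:gibbs}
\end{align}
The real-valued \emph{potentials} $E(\cdot\,|\,\vtheta_c)$ need not be linear in
the parameters. From now on $\vtheta$ is the true parameter, and we abbreviate
$E_c=E(\cdot\,|\,\vtheta_c)$. In any Gibbs distribution, a set that is not a
clique is given the potential zero.

Following Rao, we call $\vtheta_c$ \emph{strongly identifiable} if
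$E(\cdot\,|\,\veta_k)\to E_c$ implies $\veta_k\to\vtheta_c$. This is the same as
ordinary identifiability for log-linear models, since an injective linear map has
a linear left inverse. It also holds for every continuous injective
parametrization on a compact set. We compare it with the assumptions of
\citet{LAP} in Section~\ref{sec:consistency}.

The data are $N$ independent samples from Equation~\ref{eq:gibbs}, with empirical
distribution $\tilde p$. A subscript on a distribution denotes a marginal. For
$A\subseteq S$, the scaled log-likelihood of a positive distribution $g$ on
$\vx_A$ is $\sum\tilde p_A\log g$. Here and below, unindexed sums and maxima run
over configurations.

\section{Algorithm Description}

The 1-neighborhood $A_q$ of a clique $q$ is the union of all cliques that meet
$q$. For each maximal clique $q$, LAP fits an auxiliary MRF $\M_q$ to the data on
$A_q$ by maximum likelihood. The estimate $\hat\vtheta^{LAP}_c$ is the fitted
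parameter of $c$ in $\M_q$, for any chosen maximal clique $q\supseteq c$.

The auxiliary MRF is a family of Gibbs distributions on $A_q$ in which the
cliques of $\C$ inside $q$ are parametrized as in the joint model. To imitate the
marginal, it normally includes the other cliques of $\C$ inside $A_q$, together
with extra terms on $A_q\setminus q$. The \emph{exact} construction of
\citet{LAP} adds the terms that marginalization creates, and the \emph{dense}
construction adds an arbitrary function of $\vx_{A_q\setminus q}$. Both contain
the true marginal, because a clique that leaves $A_q$ cannot meet $q$. Their
\emph{pairwise} construction need not contain it, and in that case it is covered
neither by their theorem nor by ours.

\section{Theory}

We first show that the probabilities on $A_q$ determine the potentials inside
$q$, and do so continuously. Consistency and the relationship to maximum
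likelihood follow. We use the same normalization as \citet{LAP}.

\begin{definition}
A potential on $c$ is \emph{normalized} if it vanishes at every $\vx_c$ that has
a zero coordinate.
\end{definition}

Throughout, the potentials of the joint model are normalized. For Gibbs
distributions on $A_q$, including those of $\M_q$, we require this only of the
cliques that meet $q$.

\subsection{The LAP Argument}

\begin{lemma}
\label{lem:lap}
Let $r$ be the marginal of $p(\vx_S\,|\,\vtheta)$ on $A_q$, and let $r^N$ be
Gibbs distributions on $A_q$ with potentials $E^N_c$. If $r^N\to r$ pointwise,
then $E^N_c\to E_c$ for every $c\subseteq q$.
\end{lemma}

\begin{proof}
Set the variables of $A_q\setminus q$ to zero. A clique that meets $q$ without
lying inside it contains one of these variables, so its potential vanishes. A
clique disjoint from $q$ does not involve $\vx_q$. Summing
Equation~\ref{eq:gibbs} over $\vx_{S\setminus A_q}$ therefore gives
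$r(\vx_q,\vzero)=K\exp(-\sum_{c\subseteq q}E_c(\vx_c))$ with $K$ independent of
$\vx_q$. Taking $\vx_q=\vzero$ shows that $K=r(\vzero,\vzero)$, so
\begin{align}
\sum_{c\subseteq q}E_c(\vx_c)=\log\frac{r(\vzero,\vzero)}{r(\vx_q,\vzero)}.
\label{eq:ratio}
\end{align}
The same reasoning, with nothing to sum over, gives this identity for $E^N_c$ and
$r^N$. Hence $\sum_{c\subseteq q}(E^N_c-E_c)(\vx_c)\to0$ for every $\vx_q$. For
$b\subseteq q$, setting $\vx_{q\setminus b}=\vzero$ leaves only the terms with
$c\subseteq b$, so $E^N_b\to E_b$ by induction on $|b|$.
\end{proof}

For a constant sequence, the lemma says that any Gibbs representation of the
marginal has the same potentials inside $q$ as the joint model. This is the LAP
argument of \citet{LAP}.

\subsection{Consistency of LAP}
\label{sec:consistency}

\begin{theorem}
\label{thm:main}
Suppose that each $\M_q$ contains the true marginal on $A_q$. Then, almost surely
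as $N\to\infty$,
\[
E(\cdot\,|\,\hat\vtheta^{LAP}_c)\to E(\cdot\,|\,\vtheta_c)
\qquad\text{for every }c\in\C.
\]
In particular, $\hat\vtheta^{LAP}\to\vtheta$ almost surely if each $\vtheta_c$ is
strongly identifiable.
\end{theorem}

\begin{proof}
Fix $q$, and let $r$, $\tilde r$ and $\hat r$ be the true, empirical and fitted
distributions on $A_q$. Since $r\in\M_q$, the fit is at least as likely as $r$,
that is, $\sum\tilde r\log(\hat r/r)\ge0$. The function $f(t)=t-1-\log t$
decreases strictly on $(0,1]$ to $f(1)=0$ and then increases strictly. We have
\begin{align}
0\;\le\;\sum\tilde r\,f\Big(\frac{\hat r}{r}\Big)
\;=\;\sum\hat r\,\frac{\tilde r}{r}\;-\;1\;-\;\sum\tilde r\log\frac{\hat r}{r}
\;\le\;\max\frac{\tilde r}{r}\;-\;1.
\label{eq:key}
\end{align}
By the strong law of large numbers, $\tilde r\to r>0$ almost surely, so the right
side tends to zero. Every term $\tilde r f(\hat r/r)$ is nonnegative, so
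$f(\hat r/r)\to0$ at every configuration. Thus $\hat r\to r$, and
Lemma~\ref{lem:lap} applies.
\end{proof}

This completes the proof of consistency. The three remarks below concern only the
scope of the statement.

\paragraph{Remark (the original assumptions)}
\citet{LAP} assume that the potentials determine the parameters. They also invoke
unspecified smoothness and identifiability conditions, whose only role is to make
the auxiliary estimate converge to a parameter $\vphi$ that represents $r$.
Theorem~\ref{thm:main} replaces these with an explicit condition on the joint
model alone, and the discarded parameters need not converge or even be
identifiable. The statement in its original form also follows. If
$\hat\vphi\to\vphi$ for any reason, then Lemma~\ref{lem:lap} with $r^N=r$ gives
$E(\cdot\,|\,\vphi_q)=E_q$, so $\hat\vphi_q\to\vphi_q=\vtheta_q$. This form holds
for countably infinite state spaces too, since the lemma does not use their
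finiteness.

\paragraph{Remark (identifiability)}
Smoothness and injectivity alone do not make the parameters converge, so some
further condition is needed in any proof. Take one variable with states $0,1,2$
and potential values $0$, $\sin\theta+\sin2\theta$ and $\sin\theta-\sin2\theta$,
for $\theta\in(-\pi,\pi)$. This parametrization is smooth and injective, and its
image is compact, so the likelihood has a maximizer. Let the true value be $0$.
The score at $0$ vanishes only if the counts satisfy $3n_1-n_2=2N/3$, an event
whose probability tends to zero. For $\theta\ne0$, the map
$\theta\mapsto\operatorname{sgn}(\theta)\pi-\theta$ exchanges states $1$ and $2$,
and this exchange preserves the law of the sample. So with probability at least
$1/2-o(1)$, some maximizer has $|\theta|\ge\pi/2$.

\paragraph{Remark (existence of the fit)}
The proof applies to any member of $\M_q$ that is at least as likely as $r$, so
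it does not require the maximum to be attained or unique. For a log-linear $\M_q$
with unrestricted parameters, the maximum is attained once $\tilde r>0$, which
almost surely holds for all large $N$. Indeed, the vectors $\log g$ with
$g\in\M_q$ form a closed set, namely a linear subspace intersected with the
constraint $\sum g=1$. By Equation~\ref{eq:key}, those that are at least as
likely as $r$ form a bounded, and hence compact, subset.

\subsection{Relationship to Maximum Likelihood}

We finish with the second result of \citet{LAP}. The distribution $p^*$ and the
computation of its marginals are theirs. Equation~\ref{eq:key} takes the place of
the characterization of maximum likelihood estimates that they quote.

\begin{theorem}
Let $\F$ be a family of distributions of the form in Equation~\ref{eq:gibbs}, and
let $\F_q$ be the family of their marginals on $A_q$. Suppose that
\[
p^*=\frac{\tilde p_{A_q}\,\tilde p_{S\setminus q}}{\tilde p_{A_q\setminus q}}
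\]
belongs to $\F$. Then the maximum likelihood distributions in $\F$ and $\F_q$
exist and are unique, and the second is the marginal of the first. They have the
same potentials inside $q$, and hence the same parameters there if the potentials
determine the parameters.
\end{theorem}

\begin{proof}
Taking $\tilde r=r=s$ in Equation~\ref{eq:key} gives Gibbs' inequality: a
positive distribution $s$ is the unique maximizer of $\sum s\log g$ over positive
distributions $g$. Summing $p^*$ over $\vx_{S\setminus A_q}$ gives
$\tilde p_{A_q}$, which therefore lies in $\F_q$ and is the unique maximum
likelihood distribution there. Summing $p^*$ over $\vx_q$ gives
$\tilde p_{S\setminus q}$. Every clique lies in $A_q$ or in $S\setminus q$, so
$\sum\tilde p\log g=\sum p^*\log g$ for all $g\in\F$. Hence $p^*$ is the unique
maximum likelihood distribution in $\F$. The last claim is Lemma~\ref{lem:lap}
for a constant sequence, with $p^*$ as the joint distribution.
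\end{proof}

\section{Conclusion}

The consistency of LAP rests on two elementary facts. A local fit that is at
least as likely as the true marginal converges to it (Equation~\ref{eq:key}).
Surrounding a clique with zeros isolates its potentials from the rest of the
field (Equation~\ref{eq:ratio}). Neither fact depends on how the auxiliary MRF
represents the boundary $A_q\setminus q$. The guarantee therefore extends to
redundant or nonlinear boundary terms, such as those defined by hidden units,
provided they can express the true marginal and the fit is at least as likely as
that marginal.

\end{document}
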